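# Optimal Loss-Dependent Generalization Bounds for Near-Orthogonality Regularization in Kernel Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel distance metric learning fits $K$ functions in a reproducing kernel Hilbert space to $N$ labeled pairs. Xie, Póczos and Xing (2017) regularize these functions toward orthogonality. They prove a generalization bound of order $K/\sqrt N$ that increases with the largest absolute cosine $s$ between the functions. Frobenius-norm bounds reduce this to $\sqrt{K(1+Ks^2)/N}$. We show that for metrics of bounded training loss, which include the minimizers of the regularized objective, the correct order is $\sqrt{K\log(e+Ks^2)/N}$. More generally, we determine the worst-case generalization error, up to an absolute constant, for every Gram matrix, every sample size, every training loss level of at least one and every failure probability of at most $1/100$. This gives sharp rates for the log-determinant, von Neumann and squared Frobenius regularizers. We also show that when $Ks^2\ge\log^3(eN)$, no learning algorithm has worst-case excess risk of smaller order.

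## 1 INTRODUCTION

Kernel distance metric learning (KDML) embeds data by $K$ functions from a reproducing kernel Hilbert space (RKHS), aiming to place similar examples close together and dissimilar ones far apart. Each function may have infinitely many degrees of freedom, so the model must be regularized.

Xie et al. (2017) proposed to penalize a Bregman divergence between the Gram matrix of the functions and the identity. Their main result, Theorem 1, concerns functions whose squared norms are at most $b$ and whose pairwise absolute cosines are at most $s$. In the normalization of Section 3, it says that with probability at least $1-\delta$ the risk $L$ and the training loss $\widehat L$ satisfy
$$L-\widehat L\le \frac{2bK}{(1+e^{-J})\sqrt N}+\log(1+e^J)\sqrt{\frac{2\log(2/\delta)}{N}},\qquad J=b\,(1+(K-1)s).\tag{1}$$
The first term has order $bK/\sqrt N$ for every $s$. They relate $s$ to the log-determinant regularizer by a local argument, and leave the other two regularizers open.

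In this work we replace (1) by a bound that is optimal for each Gram matrix. The improvement comes from using the training loss. The loss is unbounded only on similar pairs, and a metric that fits the data assigns those pairs a small average distance. Under this constraint, a large eigenvalue $\lambda$ of the Gram matrix contributes $\lambda\log\lambda$ to the sample complexity, whereas Frobenius-norm bounds charge $\lambda^2$.

Our contributions are the following:

- We bound the generalization error in terms of the Gram spectrum and the training loss (Theorem 1). Up to constants, the bound implies both (1) and the Frobenius-norm bound, and it can be smaller than both by a factor $\sqrt{K/\log K}$.
- We prove a matching lower bound for every Gram matrix and sample size, for the linear and the Gaussian kernel (Theorem 2).
- We derive sharp rates for the cosine constraint and for all three regularizers (Corollaries 1 and 2).
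- We prove an excess risk lower bound that applies to every learning algorithm (Theorem 3).

Section 2 discusses earlier work, Section 3 defines the model and the complexity measure, Section 4 states the results, and Section 5 concludes. All proofs are in the supplements.

## 2 RELATED WORKS

Maurer (2008), Verma and Branson (2015) and Cao et al. (2016) bound the generalization error of a learned metric by matrix norms. For the present model, the Frobenius-norm argument gives the order $\|\mathbf G\|_F/\sqrt N$, where $\mathbf G$ is the Gram matrix. Tatli et al. (2025) prove Hilbert–Schmidt and trace-norm bounds for triplet comparisons in an RKHS, Kozdoba and Mannor (2021) treat nonlinear embeddings, and Xie et al. (2018) analyze convex relaxations of the regularizers studied here. These bounds do not use the training loss.

Srebro et al. (2010) give loss-dependent bounds for smooth losses. Applied to the unsquared distance, their approach leads to a bound in terms of $\operatorname{tr}\mathbf G$ and powers of $\log N$. Such a bound cannot detect orthogonality: the trace does not depend on the angles, and the logarithmic factors are at least as large as the whole effect that we identify. Our bound has no extraneous logarithm.

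Our proofs borrow several ideas. Matrix relative entropy yields loss-dependent, though dimension-dependent, regret bounds in online learning (Tsuda et al., 2005; Warmuth and Kuzmin, 2008). We combine a duality of that kind with the trace inequality of Tropp (2012) and with the function $e^y-1-y$, which Hsu et al. (2011) used to remove the dimension from matrix tail bounds. Localization by rescaling is standard (Bartlett et al., 2005), as are the Gaussian representation of the Euclidean norm and the methods of Assouad and Fano.

## 3 METHOD

### 3.1 KDML AND ITS REGULARIZERS

Let $\mathcal H$ be a separable RKHS with kernel $k$. We represent a pair $(\mathbf x,\mathbf y)$ by $z=k(\mathbf x,\cdot)-k(\mathbf y,\cdot)$ and normalize the kernel so that $\sup\|z\|=1$. If instead $\sup\|z\|=R$, Theorems 1 and 2 apply with $R^2\mathbf G$ in place of $\mathbf G$.

A family $\mathcal F=\{f_i\}_{i=1}^K$ has Gram matrix $G_{ij}=\langle f_i,f_j\rangle$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K\ge0$. It defines the squared distance
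$$u_M(z)=\sum_i(f_i(\mathbf x)-f_i(\mathbf y))^2=\langle z,Mz\rangle,\qquad M=\sum_i f_i\otimes f_i .$$
The operator $M$ has the same nonzero eigenvalues as $\mathbf G$. Throughout, $M$ denotes a positive semidefinite operator of finite rank, and $\|M\|$ its operator norm.

The label is $t=1$ for a similar pair and $t=0$ otherwise. The loss is
$$\ell(u,t)=\log(1+e^{(2t-1)u})=tu+\psi(u),\qquad \psi(u)=\log(1+e^{-u}).\tag{2}$$
It is convex and 1-Lipschitz in $u$, and $\ell(0,t)=\log2$. Write $P$ for expectation over $(z,t)$, and $P_N$ for the average over $N$ independent examples. Then $L=P\ell(u_M,t)$ and $\widehat L=P_N\ell(u_M,t)$.

Xie et al. (2017) minimize $\widehat L$ plus a multiple of one of the following regularizers, which we write so that they vanish at $\mathbf G=\mathbf I$:
$$\Omega_{vN}=\sum_i(\lambda_i\log\lambda_i-\lambda_i+1),\quad \Omega_{ld}=\sum_i(\lambda_i-\log\lambda_i-1),\quad \Omega_{sfn}=\sum_i(\lambda_i-1)^2 .$$
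If $\dim\mathcal H\ge N+K$, some orthonormal family is orthogonal to all the training vectors $z_n$, and its objective value is $\log 2$. Every family that does at least as well therefore has $\widehat L\le\log2<1$.

### 3.2 A LOSS-DEPENDENT COMPLEXITY MEASURE

Fix $N\ge1$, a loss level $L_0\ge1$ and $\delta\in(0,1)$, and put $\tau=\log(1/\delta)$. For $a>0$ define
$$W_{\mathbf G}(a)=\sum_{i\le\min(K,N)}a\lambda_i\log\Big(1+\frac{\lambda_i}{a}\Big)+\tau\lambda_1\min(\lambda_1,a).$$
The function $W_{\mathbf G}(a)$ is nondecreasing, and $W_{\mathbf G}(a)/a$ is nonincreasing. Hence, for $\mathbf G\ne0$, the ratio $W_{\mathbf G}(L_0+\epsilon)/\epsilon^2$ decreases strictly from $\infty$ to $0$. Let $\epsilon_{\mathbf G}$ be the unique positive solution of
$$N\epsilon^2=W_{\mathbf G}(L_0+\epsilon).$$
Our complexity measure is
$$\rho(\mathbf G)=\min(\lambda_1,\epsilon_{\mathbf G}),\qquad \rho(0)=0.$$
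The two monotonicity properties give
$$\min\Big(\lambda_1,\sqrt{W_{\mathbf G}(L_0)/N}\Big)\le\rho(\mathbf G)\le\sqrt{\frac{W_{\mathbf G}(L_0)}{N}}+\frac{W_{\mathbf G}(L_0)}{L_0N}.\tag{3}$$
Since $\log(1+x)\le x$, we also have, for every $L_0$,
$$\rho(\mathbf G)\le\sqrt{(\|\mathbf G\|_F^2+\tau\lambda_1^2)/N}.\tag{4}$$

## 4 ANALYSIS

We treat the two terms of (2) separately and then combine them. Let $V_a(M)=\sum_i a\lambda_i\log(1+\lambda_i/a)$, summed over all eigenvalues of $M$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve absolute constants only.

**Lemma 1** *For $a,V,\gamma>0$,*
$$\mathbb E\sup\big\{(P-P_N)(tu_M):\ V_a(M)\le V,\ P(tu_M)\le\gamma a\big\}\le\sqrt{2(1+\gamma)V/N}.$$

**Lemma 2** *For $a\ge1$ and $V>0$,*
$$\mathbb E\sup\big\{(P-P_N)\psi(u_M):\ V_a(M)\le V\big\}\le8\sqrt{V/N}.$$

These lead to the main result and its converse.

**Theorem 1** *Fix $L_0\ge1$, $\epsilon>0$ and $\delta\in(0,1)$. For every normalized kernel and every distribution, with probability at least $1-\delta$, all finite families with $\widehat L\le L_0$ and $\rho(\mathbf G)\le\epsilon$ satisfy*
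$$L-\widehat L\le56\,\epsilon .$$

**Theorem 2** *Let $\mathbf G\succeq0$, $N\ge1$, $L_0\ge1$ and $0<\delta\le1/100$ be arbitrary. Let $k$ be the normalized linear or Gaussian kernel on a Euclidean ball of sufficiently high dimension. There is a distribution under which, with probability greater than $\delta$, some family with Gram matrix $\mathbf G$ satisfies*
$$\widehat L\le L_0\quad\text{and}\quad L-\widehat L\ge c\,\rho(\mathbf G).$$

We note three implications. First, for any class defined by a condition on the Gram matrix, the best uniform bound valid for all kernels and distributions has order $\sup\rho(\mathbf G)$, the supremum being over the class.

Second, the condition on the training loss costs no generality. It holds automatically when $L_0\ge1+\lambda_1$, and then (4) recovers the Frobenius-norm bound. That in turn gives (1) up to a constant, since $\|\mathbf G\|_F\le bK$ and $\lambda_1\le J$.

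Third, the loss level is a threshold on the spectrum. An eigenvalue $\lambda$ below $L_0$ contributes about $\lambda^2$ to the sum in $W_{\mathbf G}(L_0)$, while a larger one contributes only $L_0\lambda\log(1+\lambda/L_0)$.

**The Cosine Constraint** Let $\mathcal S(K,b,s)$, with $0\le s\le1$, consist of the families with $\|f_i\|^2\le b$ and $|\langle f_i,f_j\rangle|\le s\|f_i\|\|f_j\|$ for $i\ne j$. This is the class in (1).

**Corollary 1** *With probability at least $1-\delta$, all families in $\mathcal S(K,b,s)$ with $\widehat L\le L_0$ satisfy*
$$L-\widehat L\le56\Big(\sqrt{\frac{L_0\Gamma}{N}}+\frac{\Gamma}{N}\Big),\qquad \Gamma=bK\log\Big(1+\frac{b(1+(K-1)s^2)}{L_0}\Big)+J\log\frac1\delta .$$

**The Three Regularizers** The next result shows that this dependence on $K$ and $s$ is sharp, and gives rates directly in terms of the regularizers.

**Corollary 2** *Let $L_0=1$ and $\delta=1/100$. For each class of $K$ functions in Table 1 and each $N\ge\Gamma_*$, the best uniform bound on $L-\widehat L$ over the members with $\widehat L\le1$ has order $\sqrt{\Gamma_*/N}$.*

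Table 1: Sharp complexities. The last column is the order of $\|\mathbf G\|_F^2$ at a member of the class, so a Frobenius-norm bound must use at least this value in place of $\Gamma_*$.

| Class | $\Gamma_*$ | Frobenius complexity |
|---|---|---|
| $\mathcal S(K,1,s)$ | $K\log(e+Ks^2)$ | $K+K^2s^2$ |
| $\Omega_{vN}\le r$ | $K+r$ | $K+r^2/\log^2(e+r)$ |
| $\Omega_{ld}\le r$ | $K+r\log(e+r)$ | $K+r^2$ |
| $\Omega_{sfn}\le r$ | $(K+\sqrt{Kr})\log(e+r/K)$ | $K+r$ |

The von Neumann regularizer has a special role. The proof shows that $K+\Omega_{vN}\asymp K+V_1(M)$ for every family. Thus, up to an additive $K$ and constant factors, it is the quantity that governs generalization at constant training loss.

**Excess Risk** Theorem 2 concerns uniform bounds, and leaves open whether a well-chosen algorithm could avoid the logarithm. In general it cannot.

**Theorem 3** *Let $N\ge K\log(e+Ks^2)$, and let $L^*$ be the infimum of $L$ over $\mathcal S(K,1,s)$.*

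*(a) For every normalized kernel and every distribution, any $\widehat M$ that minimizes $\widehat L$ over this class to within $1/(4N)$ satisfies*
$$\mathbb EL(\widehat M)-L^*\le C\sqrt{K\log(e+Ks^2)/N}.$$

*(b) Take the normalized linear kernel in sufficiently high dimension. For every algorithm that outputs a positive semidefinite $\widehat M$, inside the class or not, some distribution satisfies*
$$\mathbb EL(\widehat M)-L^*\ge c\sqrt{\frac KN\log\Big(e+\frac{Ks^2}{\log^2(eN)}\Big)} .$$

The two bounds agree up to a constant when $Ks^2\le1$ or $Ks^2\ge\log^3(eN)$. In between, they differ by a factor $O(\sqrt{\log\log N})$.

## 5 CONCLUSIONS AND FUTURE WORKS

We determined the worst-case generalization error of KDML as a function of the Gram matrix, the training loss, the sample size and the confidence. At constant training loss, $K$ unconstrained functions of norm at most one need on the order of $K\log K$ examples, and orthogonal ones need on the order of $K$. The gain from near-orthogonality is therefore logarithmic, and it is fully obtained once $s\le K^{-1/2}$.

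Three questions remain. The small gap in Theorem 3 is open. Our lower bounds use high-dimensional inputs, so kernels with fast spectral decay may admit better rates. Finally, we have not treated kernel sparse coding, the second model of Xie et al. (2017).

## SUPPLEMENTS

Every supremum below is that of a continuous process over a separable set, so it may be taken over a countable subset.

### A PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Fix $\theta>0$. We will show that
$$\mathbb E\sup_{V_a(M)\le V}\Big[(P-P_N)(tu_M)-\frac\theta2P(tu_M)\Big]\le\frac{\theta a}2+\frac{V}{aN\theta}.\tag{5}$$
The lemma follows by adding $\theta\gamma a/2$ and minimizing over $\theta$.

Suppose first that $\dim\mathcal H=D<\infty$. Put $X_n=t_nz_n\otimes z_n$ and $\Sigma=\mathbb EX_n$. Then $X_n\succeq0$, $X_n^2\preceq X_n$ and $\operatorname{tr}\Sigma\le1$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ give
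$$\log\mathbb Ee^{-\theta X_n}\preceq\mathbb Ee^{-\theta X_n}-I\preceq-(\theta-\theta^2/2)\Sigma .$$
For independent bounded symmetric matrices $Z_n$ and a fixed symmetric $A$, Lieb's concavity theorem implies
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_nZ_n\Big)\le\operatorname{tr}\exp\Big(A+\sum_n\log\mathbb Ee^{Z_n}\Big)$$
(Tropp, 2012; see also Hsu et al., 2011, Lemma 1). Hence
$$Y=N(\theta-\theta^2/2)\Sigma-\theta\sum_nX_n$$
satisfies $\mathbb E\operatorname{tr}e^Y\le D$. Also $\mathbb E\operatorname{tr}Y\ge-N\theta^2/2$. With $\varphi(y)=e^y-1-y$, we obtain
$$\mathbb E\operatorname{tr}\varphi(Y)\le N\theta^2/2 .$$

For $x\ge0$ and real $y$, maximizing over $y$ shows that
$$xy-\varphi(y)\le(1+x)\log(1+x)-x\le x\log(1+x).$$
Let $(x_i,v_i)$ and $(y_j,w_j)$ be complete orthonormal eigensystems of $M/a$ and $Y$. The matrix $(\langle v_i,w_j\rangle^2)$ is doubly stochastic, so
$$\operatorname{tr}(MY)=a\sum_{i,j}x_iy_j\langle v_i,w_j\rangle^2\le V_a(M)/a+a\operatorname{tr}\varphi(Y).$$
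The left side is $N\theta$ times the bracket in (5). Taking the supremum and then the expectation proves (5).

In general, take finite-rank projections $\Pi$ increasing to the identity. The min–max principle gives $V_a(\Pi M\Pi)\le V_a(M)$, so (5) holds with $\Pi z$ in place of $z$. Moreover $|u_M(z)-u_M(\Pi z)|\le2\|M\|\|z-\Pi z\|$, and $\|M\|$ is bounded on the class. Dominated convergence gives (5). ∎

**Proof of Lemma 2.** Split $M=M_1+M_2$ spectrally, with $M_1$ carrying the eigenvalues greater than $1$. Since
$$V_a(M)\ge V_1(M)\ge(\log2)\big(\operatorname{tr}M_1+\|M_2\|_F^2\big),$$
both $\operatorname{tr}M_1$ and $\|M_2\|_F^2$ are at most $A=V/\log2$.

On $[0,\infty)^2$, the partial derivatives of $(r,v)\mapsto\psi(r^2+v)$ are bounded in absolute value by $2r/(2+r^2)\le1/\sqrt2$ and by $1/2$. So this map is 1-Lipschitz.

Let $\sigma_n,\sigma_{nj}$ be independent random signs. Maurer (2016) proves that, for any 1-Lipschitz function $\Psi$ and any set of sequences of Euclidean vectors $(\xi_n)$,
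$$\mathbb E\sup\sum_n\sigma_n\Psi(\xi_n)\le\sqrt2\,\mathbb E\sup\sum_{n,j}\sigma_{nj}\xi_{nj}.$$
Together with symmetrization, this bounds the expectation in the lemma by
$$\frac{2\sqrt2}N\Big(\mathbb E\sup_{\operatorname{tr}M_1\le A}\sum_n\sigma_n\sqrt{u_{M_1}(z_n)}+\mathbb E\sup_{\|M_2\|_F^2\le A}\sum_n\sigma_nu_{M_2}(z_n)\Big).$$
The second expectation is at most $\sqrt A\,\mathbb E\|\sum_n\sigma_nz_n\otimes z_n\|_F\le\sqrt{AN}$.

For the first, let $w$ be a centered Gaussian vector with covariance $M_1$. Then $\sqrt{u_{M_1}(z)}=\sqrt{\pi/2}\,\mathbb E_w|\langle w,z\rangle|$ and $\mathbb E\|w\|\le\sqrt A$. Therefore
$$\sum_n\sigma_n\sqrt{u_{M_1}(z_n)}\le\sqrt{\pi A/2}\,\sup_{\|v\|\le1}\sum_n\sigma_n|\langle v,z_n\rangle| .$$
By scalar contraction, the last supremum has expectation at most $\sqrt N$. Finally, $2\sqrt2(1+\sqrt{\pi/2})/\sqrt{\log2}<8$. ∎

### B PROOF OF THEOREM 1

Put $a=L_0+\epsilon$. Let $\mathcal C$ be the set of $M$ with
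$$V_a(M)\le N\epsilon^2,\qquad\tau\|M\|\min(\|M\|,a)\le N\epsilon^2,\qquad\tau\|M\|\le N\epsilon .$$
It is closed under multiplication by scalars in $[0,1]$. Define
$$\mathcal C'=\{M\in\mathcal C:L(M)\le L_0+60\epsilon\},\qquad Z=\sup_{M\in\mathcal C'}\big(L(M)-\widehat L(M)\big).$$

*Step 1: concentration.* On $\mathcal C'$ we have $P(tu_M)\le L(M)\le60a$. By (2) and Lemmas 1 and 2, $\mathbb EZ\le(\sqrt{122}+8)\epsilon$.

Let $g_M=\ell(u_M,t)-\log2$. On $\mathcal C'$ we have $|g_M|\le\|M\|$ and $P|g_M|\le L(M)+\log2\le61a$. Hence
$$Pg_M^2\le61\|M\|\min(\|M\|,a)\le v:=61N\epsilon^2/\tau,\qquad|g_M-Pg_M|\le B:=2N\epsilon/\tau .$$
For centered functions bounded by $B$ with variances at most $v$, the inequality of Bousquet (2002) states that, with probability at least $1-e^{-\tau}$,
$$Z\le\mathbb EZ+\sqrt{\frac{2\tau(v+2B\,\mathbb EZ)}N}+\frac{B\tau}{3N}.$$
The right side is at most
$$2\mathbb EZ+\sqrt{\frac{2v\tau}N}+\frac{4B\tau}{3N}\le\Big(3\sqrt{122}+16+\frac83\Big)\epsilon<52\epsilon .$$
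We work on this event.

*Step 2: truncation.* Consider a family with $\widehat L(M)\le L_0$ and $\rho(\mathbf G)\le\epsilon$. If $\lambda_1\le\epsilon$, then $L-\widehat L\le2\epsilon$ and we are done. Otherwise $\epsilon_{\mathbf G}\le\epsilon$, so $W_{\mathbf G}(a)\le N\epsilon^2$.

Let $M'$ retain the $\min(K,N)$ largest eigenvalues of $M$. It satisfies the first two conditions defining $\mathcal C$. The third follows from the second because $\min(\lambda_1,a)>\epsilon$.

If $K\le N$, then $M'=M$. If $K>N$, then $x=\lambda_N/a$ satisfies $x\log(1+x)\le(\epsilon/a)^2<1$. Thus $x<2$, so $\log(1+x)\ge x/2$ and $\lambda_N\le\sqrt2\epsilon$. In both cases $\|M-M'\|\le2\epsilon$, so the two losses differ by at most $2\epsilon$ at every point. In particular $\widehat L(M')\le L_0+2\epsilon$.

*Step 3: localization.* Suppose that $L(M')>L_0+60\epsilon$. Since $L(0)=\log2<L_0$, some $\alpha\in(0,1)$ has $L(\alpha M')=L_0+60\epsilon$. Then $\alpha M'\in\mathcal C'$, and convexity gives $\widehat L(\alpha M')\le L_0+2\epsilon$. This forces $Z\ge58\epsilon$, a contradiction.

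Hence $M'\in\mathcal C'$, and $L(M)-\widehat L(M)\le Z+4\epsilon\le56\epsilon$. ∎

### C PROOF OF THEOREM 2

**Lemma 3** *If $X\sim\mathrm{Bin}(N,p)$, $p\le1/2$ and $0<d\le Np$, then $\Pr(X\le Np-d)\ge\frac1{16}\exp(-2d^2/(Np))$.*

*Proof.* Put $p'=p-d/N$. Under $\mathrm{Bin}(N,p')$ the event has probability at least $1/4$. This is immediate for $N=1$. For $N\ge2$, apply to $N-X$ the theorem of Greenberg and Mohri (2014): a binomial variable with success probability above $1/N$ is at least its mean with probability above $1/4$.

The likelihood ratio of $\mathrm{Bin}(N,p')$ with respect to $\mathrm{Bin}(N,p)$ has second moment
$$\Big(1+\frac{(p-p')^2}{p(1-p)}\Big)^N\le e^{2d^2/(Np)}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

*The construction.* For either kernel, take the pairs of antipodal boundary points of the ball along the coordinate axes. Their vectors $z$ have the largest possible norm, which is $1$, and direct evaluation of the kernel shows that they are orthogonal. Call these orthonormal vectors *cells*.

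Our distributions have $t=1$ always. They give probabilities to finitely many cells and the remaining probability to $z=0$. We keep $K$ further cells of probability zero.

Write $\mathbf G=\sum_i\lambda_iv_iv_i^\top$ with orthonormal $v_i$. For any distinct cells $e_1,\dots,e_K$, the functions $f_j=\sum_i\sqrt{\lambda_i}\,v_i(j)e_i$ have Gram matrix $\mathbf G$, and $M=\sum_i\lambda_ie_i\otimes e_i$. If $e_i$ has probability $p_i$ and empirical frequency $\hat p_i$, then
$$\widehat L=\log2+\sum_ig(\lambda_i)\hat p_i,\qquad L-\widehat L=\sum_ig(\lambda_i)(p_i-\hat p_i),\tag{6}$$
where $g(\lambda)=\log\frac{1+e^\lambda}2\in[\lambda/2,\lambda]$. In particular, $\widehat L\le L_0$ whenever $\sum_i\lambda_i\hat p_i\le L_0/4$. We will assign some eigenvalues to undersampled cells and all the others to cells of probability zero.

Assume $\mathbf G\ne0$, and put $\rho=\rho(\mathbf G)$, $a=L_0+\rho$ and $\kappa=1/128$. Since $\rho\le\epsilon_{\mathbf G}$, we have $W_{\mathbf G}(a)\ge N\rho^2$. So one of the two terms of $W_{\mathbf G}(a)$ is at least $N\rho^2/2$.

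*Case 1: $\tau\lambda_1\min(\lambda_1,a)\ge N\rho^2/2$.* Let $r=\min(\lambda_1,a)/\rho$ if $\rho\le L_0$, and $r=1$ otherwise. In both cases $r\ge1$ and $r\ge\min(\lambda_1,a)/(2\rho)$.

Put $d=\kappa N\rho/\lambda_1$, and use a single cell of probability $p=rd/N\le\kappa$. Then $d^2/(Np)=d/r\le4\kappa\tau$. By Lemma 3, its count is at most $Np-d$ with probability at least $\delta^{1/16}/16>\delta$.

On this event, assign $\lambda_1$ to the cell. By (6), $L-\widehat L\ge\kappa\rho/2$. If $\rho\le L_0$, then $\lambda_1\hat p\le\lambda_1p\le\kappa a\le L_0/4$. If $\rho>L_0$, then $d=Np$ and the cell is empty. Either way $\widehat L\le L_0$.

*Case 2: the sum in $W_{\mathbf G}(a)$ is at least $N\rho^2/2$.* Put $x_i=\lambda_i/a$ and $\eta=\rho/a<1$. Then
$$N\eta^2/2\le\sum_{i\le\min(K,N)}x_i\log(1+x_i)\le N\eta^2 .$$
The upper bound follows from the defining equation if $\rho=\epsilon_{\mathbf G}$, and from $x_i\le\eta$ if $\rho=\lambda_1$.

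Let $I=\{i\le\min(K,N):x_i\ge\eta/2\}$. The other indices contribute at most $N\eta^2/4$ to the sum. For $i\in I$ define
$$m_i=\lceil x_i\rceil,\qquad y_i=\min(x_i,1),\qquad w_i=\log(2m_i).$$
Checking $x_i\le1$ and $x_i>1$ separately gives $m_iy_i\le2x_i$ and $\frac12\log(1+x_i)\le y_iw_i\le2\log(1+x_i)$. Hence
$$N\eta^2/8\le S:=\sum_{i\in I}x_iy_iw_i\le2N\eta^2 .$$

Let $r_i=2y_i/\eta$ if $\eta\le1/2$, and $r_i=1$ otherwise. Since $\eta/2\le y_i\le1$, in both cases $r_i\ge1$ and $y_i/(2\eta)\le r_i\le2y_i/\eta$. Put
$$d_i=\kappa r_iw_i,\qquad p_i=r_id_i/N .$$
Give each $i\in I$ its own block of $m_i$ cells, each of probability $p_i$. This is possible because
$$\sum_{i\in I}m_ip_i\le\frac{8\kappa S}{N\eta^2}\le\frac18 .$$

Let $A_i$ be the event that some cell of block $i$ has count at most $Np_i-d_i$. As $d_i^2/(Np_i)=\kappa w_i$, Lemma 3 shows that each cell does so with probability at least $(2m_i)^{-2\kappa}/16\ge1/(32m_i)$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all of them exceed a threshold is at most the product of the individual probabilities. Thus $\Pr(A_i)\ge1-e^{-1/32}\ge1/33$.

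Whenever $A_i$ occurs, assign $\lambda_i$ to such a cell. If $\eta>1/2$, the chosen cells are empty. If $\eta\le1/2$, then $a\le2L_0$ and
$$\sum_i\lambda_i\hat p_i\le a\sum_{i\in I}m_ip_i\le L_0/4 .$$
So $\widehat L\le L_0$ always. By (6),
$$L-\widehat L\ge\sum_{i\in I}\frac{\lambda_id_i}{2N}\mathbf 1_{A_i},\qquad\text{and}\qquad T:=\sum_{i\in I}\frac{\lambda_id_i}{2N}\ge\frac{\kappa aS}{4N\eta}\ge\frac{\kappa\rho}{32}.$$
The random sum lies in $[0,T]$ and has mean at least $T/33$. It is therefore at least $T/66$ with probability at least $1/66>\delta$. ∎

### D PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** Gershgorin's theorem gives $\lambda_1\le J$. Put $T=\operatorname{tr}\mathbf G\le bK$, and assume $T>0$. Summing the squared entries row by row gives $\|\mathbf G\|_F^2\le Tb(1+(K-1)s^2)$. Jensen's inequality with weights $\lambda_i/T$ gives
$$\sum_i\lambda_i\log(1+\lambda_i/L_0)\le T\log\big(1+\|\mathbf G\|_F^2/(TL_0)\big).$$
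So $W_{\mathbf G}(L_0)\le L_0\Gamma$. Apply (3) and Theorem 1. ∎

**Lemma 4** *If $Ks^2\ge64$, there are integers $n\ge4$ and $\Lambda\ge\sqrt{Ks^2}/16$, with $n\Lambda\ge K/2$, such that for every rank-$n$ orthogonal projection $\Pi$ some family in $\mathcal S(K,1,s)$ has $M=\Lambda\Pi$.*

*Proof.* Let $n$ be the least power of $4$ that is at least $2\sqrt K/s$, and let $\Lambda=\lfloor K/n\rfloor$. Then $K/n>\sqrt{Ks^2}/8\ge1$, which gives the stated inequalities. Also $\Lambda\le n/2$ and $n^{-1/2}\le s$.

When $n\ge4$ is a power of $4$, $\mathbb R^n$ has $n/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm n^{-1/2}$ (Calderbank et al., 1997). Place $\Lambda$ of these bases in the range of $\Pi$, and pad the family with zero functions. ∎

**Proof of Corollary 2.** Put $H(\mathbf G)=\sum_i\lambda_i\log(1+\lambda_i)$. Since $N\ge\Gamma_*\ge K$ and $\delta=1/100$, we have $H\le W_{\mathbf G}(1)\le8H$. By (3) and Theorems 1 and 2, it suffices to show that $H\lesssim\Gamma_*$ on the class, and that $H\gtrsim\Gamma_*$ for some member with $\lambda_1\ge1$.

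*Cosine constraint.* The upper bound was shown in the proof of Corollary 1. For the lower bound, take $\mathbf G=\mathbf I$ if $Ks^2<64$. Otherwise Lemma 4 gives $H=n\Lambda\log(1+\Lambda)\gtrsim K\log(e+Ks^2)$.

*Von Neumann.* The functions $1+\lambda\log(1+\lambda)$ and $\lambda\log\lambda-\lambda+2$ are positive and continuous on $[0,\infty)$, and their ratio tends to $1$ at infinity. Hence $K+H\asymp K+\Omega_{vN}$. For the lower bound, take $\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda\ge1$ and $\Omega_{vN}=r$, and note that $H\ge K\log2$ there.

*Log-determinant.* For $\lambda\ge6$ we have $\lambda-\log\lambda-1\ge\lambda/2$, so such eigenvalues sum to at most $2r$. Thus $H\le6K\log7+2r\log(1+2r)$. For the lower bound, take $\operatorname{diag}(1+r,1,\dots,1)$.

*Squared Frobenius.* Put $\beta=1+\sqrt{r/K}$. Then $\sum_i\lambda_i^2\le K\beta^2$ and $\sum_i\lambda_i\le K\beta$. Since $\log(1+\lambda)\le\log(1+\beta)+\lambda/\beta$, we get $H\le K\beta(1+\log(1+\beta))$. For the lower bound, take $\beta\mathbf I$.

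The last column of Table 1 is attained by $(1-s)\mathbf I+s\mathbf 1\mathbf 1^\top$ and by the three diagonal matrices above. ∎

### E PROOF OF THEOREM 3

**Part (a).** The class contains the zero family, so $\widehat L(\widehat M)\le\log2+1/4<1$. Also $\mathbb E\widehat L(\widehat M)\le L^*+1/(4N)$. Apply Corollary 1 with $b=L_0=1$ and $J\le K$, and integrate the resulting tail bound over $\tau$.

**Part (b).** For the normalized linear kernel, $z$ can be any vector of the unit ball. Below, the vectors $e_0,e_{ij}$ are orthonormal. We use that $1/6\le\psi''\le1/4$ on $[0,1]$.

*Step 1: a lower bound $c\sqrt{K/N}$.* Let $m=\lceil\sqrt{N/K}\rceil$, and let $z$ be uniform on the points $z_{ij}=(e_{i0}+e_{ij})/\sqrt2$, with $1\le i\le K$ and $1\le j\le m$. For unknown signs $\sigma_{ij}$, the functions
$$f_i=\Big(e_{i0}+m^{-1/2}\sum_{j=1}^m\sigma_{ij}e_{ij}\Big)\Big/\sqrt2$$
are orthonormal. They give $u(z_{ij})=(1+\sigma_{ij}/\sqrt m)^2/4\in[0,1]$, and the two possible values differ by $1/\sqrt m$.

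Let $\Pr(t=1\mid z)=1/(1+e^{u(z)})$. The loss is the negative log-likelihood of this model. So the conditional risk is minimized at $u(z)$, has second derivative $\psi''$, and its excess is a Kullback–Leibler divergence.

Changing one sign therefore changes the law of the sample by a divergence of at most $\frac N{Km}\cdot\frac1{8m}\le\frac18$. By Pinsker's inequality, under uniformly random signs any estimate of $\sigma_{ij}$ errs with probability at least $3/8$.

Estimate $\sigma_{ij}$ by the possible value nearer to $u_{\widehat M}(z_{ij})$. By convexity, an error costs a conditional excess risk of at least $\frac1{12}\cdot\frac1{4m}$. Averaging over the points, the expected excess risk is at least $1/(128m)\ge\sqrt{K/N}/256$.

*Step 2: the logarithm.* Put $U=8+\log N$. If $\sqrt{Ks^2}<64U$, Step 1 already proves the claim. Otherwise take $n$ and $\Lambda\ge4U$ from Lemma 4, and now set
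$$m=\lfloor\Lambda/U\rfloor\ge4,\qquad p=\frac1{8(n-1)\Lambda},\qquad\theta=\frac12\min\Big(1,\sqrt{\frac{(n-1)\Lambda\log m}N}\Big).$$
Each block $i\in\{1,\dots,n-1\}$ has a hidden index $j_i\in\{1,\dots,m\}$. The distribution has four parts, in which every $\pm$ is an independent random sign.

- Similar pairs $z=\sqrt{U/\Lambda}\,e_0\pm e_{ij}/\sqrt2$ have probability $p$ for $j\ne j_i$, and $p(1-\theta)$ for $j=j_i$. Their total probability $\pi_1\le1/(8U)$ does not depend on the hidden indices.
- The dissimilar pair $z=e_0/\sqrt\Lambda$ has probability $q_0=(1+e)U\pi_1$.
- For each $i$, dissimilar pairs $z=\Lambda^{-1/2}\sum_{j=1}^m\pm e_{ij}$ have probability $q=(1+e)\Lambda p(1-\theta)/2$.
- The remaining probability $\pi_0$ is placed on $(z,t)=(0,1)$.

All these vectors lie in the unit ball. The first three parts have total probability at most $\frac1{64}+\frac{1+e}8+\frac{1+e}{16}<1$.

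For any $M\succeq0$, write $\langle e_0,Me_0\rangle=\Lambda\alpha$, $\langle e_{ij},Me_{ij}\rangle=\Lambda\beta_{ij}$ and $\beta_i=\sum_j\beta_{ij}$. Let $\chi(\beta)=\psi(\beta)+\beta/(1+e)$, a convex function minimized at $\beta=1$. Using $\ell(u,1)\ge u$ on similar pairs, and Jensen's inequality over the signs on dissimilar pairs, we get
$$L(M)\ge\widetilde L(M):=\pi_0\log2+q_0\chi(\alpha)+\sum_i\Big[q\chi(\beta_i)+\frac{\Lambda p\theta}2(\beta_i-\beta_{ij_i})\Big].$$

By Lemma 4, the operator $M^*=\Lambda(e_0\otimes e_0+\sum_ie_{ij_i}\otimes e_{ij_i})$ belongs to the class. It minimizes every term of $\widetilde L$. It is diagonal and gives $u\ge U$ on the first part, so $L^*\le L(M^*)\le\widetilde L(M^*)+\pi_1e^{-U}$.

Given $\widehat M$, let $\hat j_i$ be a maximizer of $\beta_{ij}$ over $j$, and suppose $\hat j_i\ne j_i$. If $\beta_i\le1/2$, then
$$q(\chi(\beta_i)-\chi(1))\ge q/48\ge\Lambda p\theta/48 .$$
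If $\beta_i>1/2$, then $\beta_i-\beta_{ij_i}\ge\beta_i/2\ge1/4$. In both cases block $i$ contributes at least $\Lambda p\theta/48$ to $\widetilde L(\widehat M)-\widetilde L(M^*)$.

Draw the hidden indices independently and uniformly. With the other indices fixed, the sample laws for two values of $j_i$ have divergence
$$Np\theta\log\frac1{1-\theta}\le2Np\theta^2\le\frac{\log m}{16}.$$
Fano's inequality gives $\Pr(\hat j_i\ne j_i)\ge1-\frac1{16}-\frac{\log2}{\log m}\ge\frac14$. The average excess risk is therefore at least
$$\frac{n-1}4\cdot\frac{\Lambda p\theta}{48}-\pi_1e^{-U}=\frac\theta{1536}-\pi_1e^{-U}\ge\frac\theta{2000},$$
where we used $\theta\ge1/(2N)$ and $\pi_1e^{-U}\le e^{-8}/(64N)$.

Finally, $(n-1)\Lambda\ge3K/8$ and $m\ge\max\big(4,\sqrt{Ks^2}/(256\log(eN))\big)$. Together with $N\ge K\log(e+Ks^2)$, these give
$$\theta\gtrsim\sqrt{\frac KN\log\Big(e+\frac{Ks^2}{\log^2(eN)}\Big)} .$$
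Some choice of the hidden indices has expected excess risk at least the average, which proves the claim. ∎
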